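# An h-index gives the minimax rate for the hazard ratio of an interval-censored exposure under sparse, independent questionnaire schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohort studies often record the start of an exposure only through questionnaires, which stop at death. Calibration estimators of its hazard ratio can be asymptotically biased, and Nevo, Hamada, Ogino and Wang asked when consistent estimation is possible. We determine, up to constants, the smallest worst-case error of any estimator. We assume a Cox model with boundedness and positivity conditions, and questionnaires that are a minimum gap apart and timed independently of the participant. No model or smoothness is imposed on the starting time. Let $H$ be the largest $h$ for which the follow-up contains $h$ disjoint intervals, each expected to hold about $h$ or more questionnaires and $h$ or more deaths of earlier respondents. The minimax error for the log hazard ratio is of order $1/(1+H)$, uniformly in the sample size, the event rate and the schedule. An estimator that does not know the schedule distribution attains this order. In particular, uniformly consistent estimation is possible exactly when the questionnaire times have infinite support. A second index gives the minimax rate when the starting and dropout times have bounded densities.

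*Keywords:* Proportional hazards; Interval censoring; Minimax lower bound; Terminal event; Study design.

## 1 Introduction

Fitting the Cox (1972) model with a time-dependent covariate requires its value for everyone at risk at every death. Cohort studies seldom supply this. We consider an exposure that is absent at baseline, starts at an unknown time and then persists, and whose status is learned from occasional questionnaires. A participant who dies after a negative answer may or may not have been exposed.

Nevo, Hamada, Ogino and Wang (2018) met this problem in studies of aspirin and survival after colorectal cancer. They estimate the distribution of the starting time, either once or within each risk set, and insert the estimate in the partial likelihood. They show that the resulting calibration estimators are asymptotically normal around limits that may differ from the true log hazard ratio $\beta$. They leave open whether $\beta$ can be estimated consistently, and under which assumptions.

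Goggins et al. (1999) gave an EM algorithm for this model, applied to a non-terminal event. Cao et al. (2015) treated general sparse covariates by kernel weighting. The model is also an illness–death model, for which Gu et al. (2024) and Gomon and Putter (2024) developed likelihood methods. In survival–sacrifice experiments, Yandell (1982) showed that lethality can be unidentifiable. McKnight and Crowley (1984) combined death rates with prevalence data, and Lindsey and Ryan (1994) fitted proportional death hazards. Tang et al. (2012) showed how the fineness of an inspection grid changes the behaviour of the maximum likelihood estimator for current status data. To our knowledge, the minimax risk for $\beta$ has not been determined as a function of the schedule.

In this paper we determine it for schedules that are independent of the participant and respect a minimum gap, under the boundedness and positivity conditions of Sections 2 and 3. The answer is a count of the same form as the bibliometric h-index (Hirsch, 2005).

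We make three contributions. First, we prove a finite-sample lower bound for each such schedule. It applies to all estimators, and so limits every refinement of nonparametric calibration. Second, we match it with an explicit estimator. Third, we obtain matching bounds when the starting and dropout times have bounded densities.

Section 2 describes the schedule and Section 3 the model. Section 4 constructs the estimator, and Section 5 states the minimax results. Section 6 evaluates them for four schedules, and Section 7 concludes. Proofs are in the Appendix.

## 2 Schedule description

Follow-up is scaled to $[0,1]$. A participant's questionnaires fall at random times $0<W_1<\dots<W_M\le1$, provided that she is still followed. Put $W_0=0$, and $W_1=\infty$ if $M=0$. We fix $\Delta\in(0,1/2]$ and assume:

- **(S1)** The schedule is independent of all the participant's other variables.
- **(S2)** $W_k-W_{k-1}\ge\Delta$ for $1\le k\le M$, and $P(W_1\le1-\Delta)\ge\Delta$.

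The distribution of the schedule is otherwise arbitrary. It may be discrete, continuous or singular, and may change with the sample size $n$.

Let $\pi\in(0,1]$ be the order of magnitude of the death hazard, so that $d=n\pi$ is the order of the number of deaths. With $q(t)=P(W_1\le t)$, define

$$
\mu(I)=E\,\#\{k:W_k\in I\},\qquad \nu(I)=\pi\int_I q(t)\,dt,\qquad \kappa(I)=\min\{\mu(I),\nu(I)\}.
$$

Up to constants, $n\mu(I)$ is the expected number of questionnaires returned in $I$. Likewise, $n\nu(I)$ is the expected number of deaths in $I$ among earlier respondents. The **h-index of the schedule** is

$$
H_n=\max\{h\ge0:\ (0,1]\text{ contains }h\text{ disjoint intervals }I\text{ with }n\kappa(I)\ge h\}.
$$

A second index uses intervals of equal length. For an integer $m\ge1$, let $J_{jm}=\{t\in(0,1]:|t-j/m|<1/m\}$ and

$$
K_m=\sum_{j=0}^m\kappa(J_{jm}),\qquad L_n=\max\{m\ge1:\ nK_m\ge m^2\},
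$$

with $L_n=0$ if no $m$ qualifies. Since $\nu((0,1])\le\pi$, we have $H_n^2\le d$ and $L_n^2\le2d$.

## 3 The main model

Let $V\in(0,\infty]$ be the starting time and $X(t)=1\{V\le t\}$ the exposure. Let $T$ be the time of death, $C\le1$ the censoring time, $\tilde T=\min(T,C)$ and $\delta=1\{T\le C\}$. The covariates $Z\in[-1,1]^p$ enter the hazard, and $Q$ denotes any further baseline variables that predict $V$. We observe $n$ independent copies of

$$
Z,\quad Q,\quad \tilde T,\quad \delta,\quad \{(W_k,X(W_k)):W_k\le\tilde T\}.
$$

Fix $B\ge60$, and let $\mathcal P$ be the class of laws satisfying (A1) and (A2).

- **(A1)** Given $(Z,Q,V,C)$, the hazard of $T$ on $[0,1]$ is $\lambda_0(t)\exp\{\beta X(t)+\gamma^TZ\}$. Here $|\beta|\le B$, $\gamma\in[-B,B]^p$, and $\lambda_0$ is measurable with $\pi/B\le\lambda_0\le\pi B$.
- **(A2)** The events $\mathcal E_1=\{V\le\Delta,\ C=1\}$ and $\mathcal E_0=\{V>1,\ C=1\}$ each have probability at least $1/B$. The eigenvalues of $\operatorname{Var}(Z\mid\mathcal E_1)$ are at least $1/B$.

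Thus some participants start early and some never start. Nothing else is assumed about the joint law of $(Z,Q,V,C)$. The subclass $\mathcal P_{\rm Lip}$ also satisfies:

- **(A3)** $P(t<V\le t')+P(t\le C<t')\le B(t'-t)$ for $\Delta\le t<t'\le1$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $(B,\Delta,p)$.

## 4 A blockwise approach

Let $Y(t)=1\{\tilde T\ge t\}$ and $N(t)=\delta\,1\{\tilde T\le t\}$. Let $R(t)$ indicate that $X(W_k)=1$ for some $W_k\le t$. Define

$$
s(t)=E\{Y(t)e^{\gamma^TZ}\},\qquad s_0(t)=E[Y(t)\{1-X(t)\}e^{\gamma^TZ}],\qquad s_R(t)=E\{Y(t)R(t)e^{\gamma^TZ}\}.
$$

Then $v=s_0/s$ is the weighted fraction of the risk set that is unexposed. Put $\zeta=1-e^{-\beta}$ and $\lambda_1=e^\beta\lambda_0$. Averaging the hazard over the exposure, as in Prentice (1982) and Nevo et al. (2018), gives

$$
E\,dN(t)=\lambda_1(t)s(t)\{1-\zeta v(t)\}\,dt,\qquad E\{R(t)\,dN(t)\}=\lambda_1(t)s_R(t)\,dt. \tag{1}
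$$

So deaths measure $\zeta v(t)$, while questionnaires measure $v(t)$. To recover $\zeta$, both are needed at nearly the same times.

### 4.1 Estimation on given blocks

For an interval $I$ and $g\in[-B,B]^p$, define

$$
\begin{aligned}
D_1(I;g)&=\frac1{n(n-1)}\sum_{i\ne l}\int_I R_lY_l\,e^{g^TZ_l}\,dN_i,\\
D_2(I;g)&=\frac1{n(n-1)}\sum_{i\ne l}\int_I R_iY_l\,e^{g^TZ_l}\,dN_i,\\
D_3(I;g)&=\frac1n\sum_i\sum_{k:W_{ik}\in I}Y_i(W_{ik})\{1-X_i(W_{ik})\}e^{g^TZ_i},\\
D_4(I;g)&=\frac1n\sum_i\sum_{k:W_{ik}\in I}Y_i(W_{ik})\,e^{g^TZ_i}.
\end{aligned}
$$

At $g=\gamma$, the ratio $D_1/D_2$ is a time-matched comparison, in the manner of Mantel and Haenszel (1959), that estimates $1-\zeta v$. The ratio $D_3/D_4$ estimates $v$.

Choose $\Gamma=\Gamma(B,p)$ so that $1-\zeta v\le\Gamma/2$ and $v\ge2/\Gamma$ throughout $\mathcal P$. For disjoint intervals $I_j$, which we call blocks, put

$$
\hat\zeta_j(g)=\frac{1-\min\{D_1(I_j;g)/D_2(I_j;g),\ \Gamma\}}{\max\{D_3(I_j;g)/D_4(I_j;g),\ 1/\Gamma\}},
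$$

where $D_1/D_2$ or $D_3/D_4$ is read as 1 if its denominator vanishes. We estimate $\gamma$ from those known to be exposed, by a minimizer $\hat\gamma$ over $[-B,B]^p$ of the convex function

$$
\Psi(g)=\frac1{n(n-1)}\sum_{i\ne l}\int_0^1R_iR_lY_l\,e^{g^T(Z_l-Z_i)/2}\,dN_i .
$$

Given weights $\omega_j\ge0$ that sum to one, let $e^{-\hat\beta}$ be the point of $[e^{-B},e^B]$ nearest to $1-\sum_j\omega_j\hat\zeta_j(\hat\gamma)$.

**Proposition 1.** *Assume (S1), (S2), (A1), (A2) and $n\ge2$. Let the blocks and weights be nonrandom, with $\kappa_j=\kappa(I_j)>0$. Let $o_j$ be the oscillation of $v$ on $I_j\cap[\Delta,1]$. Then*

$$
E|\hat\beta-\beta|\lesssim\sum_j\omega_jo_j+\sum_j\frac{\omega_j}{n\kappa_j}+\Big(\sum_j\frac{\omega_j^2}{n\kappa_j}\Big)^{1/2}. \tag{2}
$$

Because the exposure is irreversible, $v$ has bounded variation. With $h$ equally weighted blocks that satisfy $n\kappa_j\ge h$, all three terms are therefore $O(1/h)$.

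### 4.2 Choosing the blocks from the data

In the first $\lfloor n/2\rfloor$ participants, find the largest $\hat H$ for which there are $\hat H$ disjoint intervals, each containing at least $\hat H$ returned questionnaires and $\hat H$ deaths of earlier respondents. A left-to-right scan finds such intervals. Apply Section 4.1 to the other participants, with these blocks and equal weights. Call the result $\hat\beta_H$, and set $\hat\beta_H=0$ if $\hat H=0$ or $n<4$.

## 5 Minimax properties

For a class $\mathcal Q$ of laws, let

$$
\mathcal R_n(\mathcal Q)=\inf_{\tilde\beta}\sup_{P\in\mathcal Q}E_P|\tilde\beta-\beta|.
$$

The infimum is over all estimators, including those that know $\pi$ and the distribution of the schedule.

**Theorem 1.** *For every $n\ge1$, every $\pi\in(0,1]$ and every schedule satisfying (S1) and (S2),*

$$
\mathcal R_n(\mathcal P)\asymp\frac1{1+H_n}.
$$

*The upper bound is attained by $\hat\beta_H$, which uses neither $\pi$ nor the distribution of the schedule.*

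**Theorem 2.** *Under the same conditions,*

$$
\mathcal R_n(\mathcal P_{\rm Lip})\asymp\frac1{1+L_n}.
$$

*The upper bound is attained by the estimator of Section 4.1, with blocks and weights computed from $\mu$ and $\nu$.*

Both lower bounds also hold for the worst-case expected length of any confidence interval with 95% coverage throughout the class.

The lower bounds come from one construction. Multiply $\zeta$ by $e^{-\epsilon}$. Where questionnaires are scarce, multiply $v$ by $e^\epsilon$, which hides the change from the deaths. Where deaths are scarce, leave $v$ alone, which hides it from the questionnaires. Each switch between the two regimes uses up about $\epsilon$ of the distribution of $V$, so about $1/\epsilon$ switches are available. The h-index measures how many are needed.

In this construction $V$ is independent of the covariates. The laws therefore belong to the nonparametric calibration model of Nevo et al. (2018). They also belong to the proportional hazards calibration model with an unspecified baseline and zero coefficients. No choice of knots, risk sets or likelihood can beat the bounds uniformly over those models.

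**Corollary 1.** *Fix $\pi$ and a schedule satisfying (S1) and (S2), and let $n\to\infty$.*

*(a) A uniformly consistent estimator of $\beta$ over $\mathcal P$ exists if and only if $\mu$ has infinite support.*

*(b) $H_n^2/n$ converges to the total mass of $\mu\wedge\nu$. Over either class, the minimax risk is $O(n^{-1/2})$ if and only if $\mu$ is not singular with respect to Lebesgue measure.*

*(c) $d^{-1/2}\lesssim\mathcal R_n(\mathcal P_{\rm Lip})\lesssim d^{-1/3}$.*

Rare events do not remove the obstruction. If questionnaires can fall at only $k$ distinct times, then $H_n\le k$, so $\mathcal R_n(\mathcal P)\gtrsim1/k$ for all $n$ and $\pi$.

## 6 Results for four schedules

Suppose that questionnaires are mailed at fixed times $w_1<\dots<w_M\le1-2\Delta$, with $w_1\ge\Delta$ and gaps of at least $\Delta$. Each participant answers after a personal delay $U\in[0,\Delta]$, independent of her other variables, so $W_k=w_k+U$. Table 1 gives the minimax risks. In the last row, the Cantor law is obtained by repeatedly keeping the two end pieces of relative length $2^{-1/\alpha}$.

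**Table 1.** Order of the minimax risk for $d=n\pi\ge1$. Constants in the last row also depend on $\alpha$.

| Law of the delay $U$ | Over $\mathcal P$ | Over $\mathcal P_{\rm Lip}$ |
|---|---|---|
| No delay | $1$ | $d^{-1/3}$ |
| Uniform on $[0,\ell]$, $0<\ell\le\Delta$ | $\min\{1,(d\ell)^{-1/2}\}$ | $\min\{d^{-1/3},(d\ell)^{-1/2}\}$ |
| Uniform on $\{\Delta/k,2\Delta/k,\dots,\Delta\}$ | $\max\{k^{-1},d^{-1/2}\}$ | $\max\{(dk)^{-1/3},d^{-1/2}\}$ |
| Cantor law of dimension $\alpha\in(0,1)$ | $d^{-\alpha/(1+\alpha)}$ | $d^{-1/(3-\alpha)}$ |

The first row shows that perfect adherence to a common calendar is the least favourable case. By the second, delays improve the rate over $\mathcal P_{\rm Lip}$ only when their spread exceeds $d^{-1/3}$. By the third, the parametric rate needs on the order of $\sqrt d$ distinct response times, in either class. The last row shows that every exponent between the extremes occurs.

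## 7 Conclusion

For sparse, independent schedules, the attainable accuracy for $\beta$ depends on how finely questionnaires and deaths are interleaved. Theorem 1 measures this by one integer, and Theorem 2 shows what a density bound adds. For study design, the results favour staggering questionnaire times across participants.

The results concern worst-case orders of magnitude, and we have not optimized the constants. The lower bounds use the minimum gap and the fact that the event is terminal. They do not apply if the calibration model is known to be finite-dimensional, as with splines on fixed knots. Nor do they cover a proportional hazards calibration model whose coefficients are known to be nonzero. We have not treated schedules that depend on the participant's covariates or health.

## Appendix

Throughout, $M\le1/\Delta$. Both $\mu$ and $\nu$ are carried by $[\Delta,1]$, and $\nu$ is bounded above by Lebesgue measure.

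### A.1 A partition

**Lemma 1.** *For each $x>0$ there are $k\ge0$ and points $0=t_0<\dots<t_k\le t_{k+1}=1$ such that*

$$
\kappa((t_{j-1},t_j])\ge x\quad(1\le j\le k),\qquad \kappa((t_{j-1},t_j))\le x\quad(1\le j\le k+1).
$$

*Proof.* Given $t_{j-1}$, the function $t\mapsto\kappa((t_{j-1},t])$ is nondecreasing and right-continuous, and it vanishes at $t_{j-1}$. Let $t_j$ be the smallest $t\le1$ at which it is at least $x$, and stop when there is none. The process stops because $\nu$ is finite. Taking left limits gives the second inequality. ∎

We call the open intervals $(t_{j-1},t_j)$ the *cells*.

### A.2 Two nearly indistinguishable laws

**Lemma 2.** *Let $0<\epsilon\le1/2$. Let $f,A:[0,1]\to[0,1]$ be right-continuous, with $A$ and $A-\epsilon f$ nondecreasing. There are two laws in $\mathcal P$ with $|\beta_1-\beta_0|\asymp\epsilon$ whose observed-data distributions satisfy*

$$
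\chi^2(P_1,P_0)\lesssim\epsilon^2\Big\{\int f^2\,d\mu+\int(1-f)^2\,d\nu\Big\}. \tag{3}
$$

*If $A$ and $\epsilon f$ are 1-Lipschitz, both laws are in $\mathcal P_{\rm Lip}$.*

*Proof.* **Construction.** Take $C=1$, $\gamma=0$, $Q$ constant, and $Z$ uniform on $\{-1,1\}^p$ and independent of everything else. Fix $\zeta_0=1/2$ or $\zeta_0=-1/2$; the argument covers both a harmful and a protective exposure. For $u=0,1$, define

$$
\zeta_u=\zeta_0e^{-u\epsilon},\qquad \beta_u=-\log(1-\zeta_u),
$$

$$
v_u(t)=\exp\big[-\tfrac32t-\min(t/\Delta,1)\{1+A(t)-u\epsilon f(t)\}\big].
$$

Then $|\beta_1-\beta_0|\asymp\epsilon$. The expression in braces is nondecreasing and lies in $[1/2,2]$. Take the exposed hazard, the baseline hazard and the survival function of $V$ to be

$$
\lambda_{1u}=\frac{\pi}{1-\zeta_uv_u},\qquad \lambda_{0u}=(1-\zeta_u)\lambda_{1u},\qquad S_u(t)=v_u(t)\exp\Big\{\int_0^t(\lambda_{0u}-\pi)\Big\}.
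$$

We have

$$
|\lambda_{0u}-\pi|=\pi\,\frac{|\zeta_u|(1-v_u)}{1-\zeta_uv_u}\le\frac\pi2 .
$$

Hence $-\log S_u(t)-t$ is nondecreasing and right-continuous, and vanishes at zero. So $S_u$ is a survival function on $[0,1]$; put its remaining mass at infinity. Also $S_u(\Delta)\le e^{-1/2}$ and $S_u(1)\ge e^{-4}>1/60$, so (A1) and (A2) hold. In the Lipschitz case, $-\log S_u$ is 4-Lipschitz on $[\Delta,1]$, which gives (A3).

**The law of $T$.** Under law $u$,

$$
P(T>t,\ V>t)=S_u(t)e^{-\int_0^t\lambda_{0u}}=v_u(t)e^{-\pi t}.
$$

Thus $y(t)=P(T>t)$ is absolutely continuous and solves

$$
-y'=\lambda_{1u}\,(y-\zeta_uv_ue^{-\pi t})\quad\text{a.e.},\qquad y(0)=1.
$$

The unique solution is $e^{-\pi t}$. The two laws therefore have the same distribution of $T$ on $[0,1]$, and

$$
b_u(t):=P(V\le t<T)=\{1-v_u(t)\}e^{-\pi t}.
$$

**The likelihood.** Reveal the whole schedule $w_1<\dots<w_M$, which can only increase the divergence, and condition on it. For each answer pattern, use the measure $\pi\,dt$ for a death at $t$, and unit mass for survival to $t=1$. This dominating measure has total mass at most $2(M+1)$.

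Put $G_u(t,t')=\exp(-\int_t^{t'}\lambda_{1u})$. Let $e_u=\lambda_{1u}(t)/\pi$ for a death at $t$, and $e_u=1$ for survival. Let $w$ be the time of the last negative answer, with $w=0$ if there is none. The density of the observation is

$$
\varphi_u=
\begin{cases}
e^{-\pi t}-b_u(w)G_u(w,t)\,e_u,&\text{no positive answer},\\[2pt]
\{b_u(w')-b_u(w)G_u(w,w')\}\,G_u(w',t)\,e_u,&\text{first positive answer at }w'.
\end{cases}
$$

The first line subtracts the contribution of $\{V\le w\}$ from the marginal density. In the second line, the braces equal $P(w<V\le w'<T)$.

In both cases $\varphi_u\gtrsim1$. In the first case, the event $\{V>1\}$ alone contributes this much. In the second, $w'-w\ge\Delta$ gives

$$
P(w<V\le w')\ge S_u(1)(1-e^{-\Delta}).
$$

**The divergence.** On $[\Delta,1]$ we have $v_1=v_0e^{\epsilon f}$ and $\zeta_1v_1=\zeta_0v_0e^{-\epsilon(1-f)}$. Hence, on that interval,

$$
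|b_1-b_0|\lesssim\epsilon f,\qquad |\lambda_{11}-\lambda_{10}|\lesssim\pi\epsilon(1-f).
$$

Since $b_u(0)=0$, the density involves $\lambda_{1u}$ only on $[w_1,1]$. All its factors are bounded, so

$$
|\varphi_1-\varphi_0|\lesssim\epsilon\Big[\sum_kf(w_k)+\pi\int_{w_1}^1(1-f)+1\{\text{death at }t\ge w_1\}\{1-f(t)\}\Big].
$$

If $M=0$, the two densities coincide. Square this bound, divide by $\varphi_0$ and integrate. By Cauchy–Schwarz, the conditional divergence is at most a constant times

$$
\epsilon^2\Big\{\sum_kf(w_k)^2+\pi\int_{w_1}^1(1-f)^2\Big\}.
$$

Averaging over the schedule gives (3). ∎

### A.3 The lower bounds

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Suppose that $n\chi^2(P_1,P_0)\le1/2$. The Kullback–Leibler divergence is at most $\chi^2$, so by Pinsker's inequality the two $n$-sample laws are within total variation $1/2$. Every estimator then satisfies

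$$
\max_{u=0,1}P_u\big(|\tilde\beta-\beta_u|\ge|\beta_1-\beta_0|/2\big)\ge1/4. \tag{4}
$$

Also, an interval with 95% coverage under both laws contains both $\beta_0$ and $\beta_1$ with $P_0$-probability at least $0.4$. Below, $\epsilon_0\le1/2$ is a sufficiently small constant depending on $(B,\Delta,p)$.

**Theorem 1.** Write $H=H_n$, and apply Lemma 1 with $x=(H+1)/n$. The definition of $H$ forces $k\le H$.

For each cell of $\mu$-mass at most $x$, set $f=1$ on $[t_{j-1}+x,t_j)$, which may be empty. Set $f=0$ elsewhere. Such a cell contributes at most $x$ to each integral in (3). Every other cell has $\nu$-mass at most $x$, and $f=0$ on it. The points $t_j$ contribute nothing, because $f(t_j)=0$ and $\nu$ has no atoms. Hence

$$
\int f^2\,d\mu+\int(1-f)^2\,d\nu\le2(H+1)^2/n.
$$

Take $\epsilon=\epsilon_0/(H+1)$, and let $A(t)$ be $\epsilon$ times the number of jumps of $f$ in $(0,t]$. Then $A\le2\epsilon_0\le1$, and $A-\epsilon f$ is nondecreasing. Lemma 2 gives $n\chi^2\lesssim\epsilon_0^2$, so (4) holds with $|\beta_1-\beta_0|\asymp1/(1+H)$.

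**Theorem 2.** Let $m=L_n+1$, so that $nK_m<m^2$. Set $f(j/m)=1$ if $\mu(J_{jm})\le\nu(J_{jm})$, and $f(j/m)=0$ otherwise. Interpolate linearly.

The linear interpolation basis functions sum to one, and on $(0,1]$ the $j$th is bounded by the indicator of $J_{jm}$. Therefore

$$
\int f^2\,d\mu+\int(1-f)^2\,d\nu\le\int f\,d\mu+\int(1-f)\,d\nu\le K_m .
$$

Take $\epsilon=\epsilon_0/m$ and $A(t)=t$. The Lipschitz case of Lemma 2 gives $n\chi^2\lesssim\epsilon_0^2$, and (4) holds with $|\beta_1-\beta_0|\asymp1/(1+L_n)$. ∎

### A.4 Proof of Proposition 1

By (A1), $P(T>1\mid Z,Q,V,C)\gtrsim1$. Restricting to $\mathcal E_0$ gives $s\asymp s_0\asymp1$. Restricting to $\mathcal E_1\cap\{W_1\le t\}$ gives $s_R(t)\gtrsim q(t)$, and the reverse bound follows from $R(t)\le1\{W_1\le t\}$. The factor $1-\zeta v$ lies between 1 and $e^{-\beta}$.

We use the following bound of Hoeffding (1948): a U-statistic of order one or two with kernel $\psi$ has variance at most $2E\psi^2/n$.

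**Step 1: the error in $\hat\gamma$.** Since $R=1$ implies $X=1$, for $i\ne l$ we have

$$
E\nabla\Psi(\gamma)=\frac12\int_0^1\lambda_1\,E\big\{R_iY_iR_lY_l(Z_l-Z_i)e^{\gamma^T(Z_l+Z_i)/2}\big\}\,dt=0
$$

by antisymmetry. Let

$$
\hat\Sigma=\frac1{n(n-1)}\sum_{i\ne l}\int_0^1R_iR_lY_l\,(Z_l-Z_i)(Z_l-Z_i)^T\,dN_i .
$$

The kernels of $\nabla\Psi(\gamma)$ and $\hat\Sigma$ are bounded by a constant times $N_i(1)$, whose mean is $\lesssim\pi$. Thus

$$
E\|\nabla\Psi(\gamma)\|^2+E\|\hat\Sigma-E\hat\Sigma\|^2\lesssim\pi/n.
$$

Restrict both participants to $\mathcal E_1\cap\{W_1\le t,\ T>1\}$. By (A2) and (S2), the least eigenvalue of $E\hat\Sigma$ is $\gtrsim\pi\int q^2\ge\pi\Delta^3$. By Chebyshev's inequality, the least eigenvalue of $\hat\Sigma$ is $\gtrsim\pi$ outside an event of probability $\lesssim1/d$.

On the parameter cube, $\nabla^2\Psi$ dominates a constant multiple of $\hat\Sigma$. Outside the exceptional event, $\Psi(\hat\gamma)\le\Psi(\gamma)$ therefore gives $\|\hat\gamma-\gamma\|\lesssim\|\nabla\Psi(\gamma)\|/\pi$. As $\hat\gamma$ is bounded,

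$$
E\|\hat\gamma-\gamma\|\lesssim d^{-1/2}.
$$

Since $\sum_j\kappa_j\le\pi$, Cauchy–Schwarz shows that $d^{-1/2}$ is at most the last term of (2).

Whether $D_r(I;g)$ vanishes does not depend on $g$. When it is positive, its logarithm is Lipschitz in $g$. The map $y\mapsto\min(e^y,\Gamma)$ is bounded and Lipschitz, so

$$
|\hat\zeta_j(\hat\gamma)-\hat\zeta_j(\gamma)|\lesssim\|\hat\gamma-\gamma\|.
$$

It remains to bound $E|\sum_j\omega_j\hat\zeta_j(\gamma)-\zeta|$.

**Step 2: means.** Put $m_{jr}=ED_r(I_j;\gamma)$. By (1) and (S1),

$$
m_{j1}=\int_{I_j}\lambda_1s_Rs\,(1-\zeta v)\,dt,\qquad m_{j2}=\int_{I_j}\lambda_1s_Rs\,dt,
$$

$$
m_{j3}=\int_{I_j}sv\,d\mu,\qquad m_{j4}=\int_{I_j}s\,d\mu .
$$

All four are $\gtrsim\kappa_j$. Moreover $m_{j1}/m_{j2}=1-\zeta v_j'$ and $m_{j3}/m_{j4}=v_j''$, where $v_j'$ and $v_j''$ are weighted averages of $v$ over $I_j\cap[\Delta,1]$.

**Step 3: variances.** Each $D_r(\cdot\,;\gamma)$ is a U-statistic whose kernel is a nonnegative random measure $\xi$ of total mass $\lesssim1$. For real numbers $a_j$, Cauchy–Schwarz and the disjointness of the blocks give

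$$
\Big\{\sum_ja_j\xi(I_j)\Big\}^2\lesssim\sum_ja_j^2\,\xi(I_j).
$$

With $x_{jr}=D_r(I_j;\gamma)/m_{jr}$, it follows that

$$
E\Big\{\sum_ja_j(x_{jr}-1)\Big\}^2\lesssim\sum_j\frac{a_j^2}{n\kappa_j}. \tag{5}
$$

**Step 4: linearization.** Write $\hat\zeta_j(\gamma)=\phi_j(x_j)$, where $x_j=(x_{j1},\dots,x_{j4})$, and let $\mathbf 1=(1,1,1,1)$. By Step 2, $\phi_j(\mathbf 1)=\zeta v_j'/v_j''$, so

$$
|\phi_j(\mathbf 1)-\zeta|\lesssim o_j.
$$

On $\|x-\mathbf 1\|_\infty\le1/4$, the choice of $\Gamma$ makes both truncations inactive. There the first two derivatives of $\phi_j$ are bounded, uniformly in $j$. Everywhere, $|\phi_j|\le\Gamma^2$. Hence, for all $x\in[0,\infty)^4$,

$$
|\phi_j(x)-\phi_j(\mathbf 1)-\nabla\phi_j(\mathbf 1)^T(x-\mathbf 1)|\lesssim\|x-\mathbf 1\|^2 .
$$

Multiply by $\omega_j$ and sum over $j$. The constant terms give the first term of (2). The remainders give the second, by (5) for a single block. The linear terms give the third, by (5) with $a_j=\omega_j\,\partial_r\phi_j(\mathbf 1)$.

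Finally, $|\hat\beta-\beta|\le e^B\,|\sum_j\omega_j\hat\zeta_j(\hat\gamma)-\zeta|$. ∎

### A.5 The upper bounds

The functions $s$ and $s_0$ are nonincreasing, and both are $\asymp1$. Hence $\sum_jo_j\lesssim1$ for any disjoint blocks. Under (A3), both functions are Lipschitz on $[\Delta,1]$, so $o_j\lesssim|I_j|$. Our estimators are bounded, so we may assume that the relevant index exceeds any given constant.

**Theorem 2.** Put $m=L_n$. The intervals $J_{jm}$ with even $j$ are disjoint, as are those with odd $j$. Choose the family with the larger total $S=\sum_j\kappa_j$, so that $nS\ge m^2/2$. Discard the intervals with $\kappa_j=0$, and take $\omega_j=\kappa_j/S$. The three terms of (2) are then of order at most

$$
\frac1m,\qquad\frac{m+1}{nS},\qquad(nS)^{-1/2},
$$

and each is $\lesssim1/m$.

**Theorem 1.** Write $H=H_n$. Let $\hat\mu(I)$ and $\hat\nu(I)$ be the two counts used in Section 4.2. There is a constant $a\in(0,1]$ such that

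$$
an\sigma(I)\le E\hat\sigma(I)\le n\sigma(I)/a\qquad\text{for }\sigma\in\{\mu,\nu\}.
$$

Each count is a sum of independent variables in $[0,1/\Delta]$. For such a sum $S$, the Chernoff bounds are

$$
P(S\le ES/2)\le e^{-\Delta ES/8},\qquad P(S\ge y)\le e^{-\Delta y/6}\quad(y\ge2ES).
$$

Put $h=\lfloor aH/2\rfloor\asymp H$. Apply the first bound to the $H$ intervals in the definition of $H_n$. It shows that $\hat H\ge h$, except with probability at most $2He^{-\Delta aH/8}$.

Next we show that the selected blocks have enough population mass. Apply Lemma 1 with $x=ah/(4n)\asymp H/n$. Merging $\lceil(H+1)/(nx)\rceil$ consecutive intervals $(t_{j-1},t_j]$ gives an interval with $n\kappa\ge H+1$. There cannot be $H+1$ disjoint intervals of that kind, so $k\lesssim H$.

Form a nonrandom list of pairs $(\sigma,I)$ with $\sigma\in\{\mu,\nu\}$, as follows.

- For each cell $I$, list a measure $\sigma$ with $\sigma(I)\le x$.
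- For each $t_j$, $1\le j\le k+1$, and each $\sigma$, list the union $I$ of all intervals that contain $t_j$ and have $\sigma$-mass below $x$.

In the second case, the part of $I$ on each side of $t_j$ is an increasing union of intervals of mass below $x$. So every listed pair has $\sigma(I)\le2x$, and hence $E\hat\sigma(I)\le h/2$. The list has $\lesssim H$ members. By the second Chernoff bound, all listed counts are below $h$, except with probability $\lesssim He^{-\Delta h/6}$.

Suppose that neither exceptional event occurs. A selected block has both counts at least $h$, so it does not lie within a cell. It therefore contains some $t_j$. If its $\sigma$-mass were below $x$, it would lie in the listed union for $t_j$ and $\sigma$, whose count is below $h$. Hence every selected block has $\kappa\ge x$.

Condition on the first half of the sample and apply Proposition 1 to the second half. The conditional risk is

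$$
\lesssim\frac1{\hat H}+\frac1H+\frac1{(\hat HH)^{1/2}}\lesssim\frac1H .
$$

The exceptional events have probability $\lesssim1/H$, and $|\hat\beta_H-\beta|\le2B$ on them. ∎

### A.6 Proof of Corollary 1

Let $w_*$ be the smallest point in the support of $\mu$. Then $q>0$ on $(w_*,1]$.

**(a)** If the support has $k$ points, then $H_n\le k$, and (4) excludes uniform consistency. If it is infinite, choose any $h$ support points above $w_*$. Small disjoint neighbourhoods of them have $\kappa>0$, so $H_n\ge h$ for large $n$. Theorem 1 then gives uniform consistency.

**(c)** The lower bound follows from $L_n^2\le2d$. For the upper bound, let $m\ge1/\Delta$. The intervals $((j-1)/m,j/m]$ with $j\le m-1$ together contain $W_1$ with probability at least $\Delta$. Those with $q(j/m)<\Delta/2$ account for less than $\Delta/2$ of this. So one of them has $q(j/m)\ge\Delta/2$ and probability at least $\Delta/(2m)$. For that $j$ we have $\kappa(J_{jm})\ge\pi\Delta/(2m)$. Thus $K_m\gtrsim\pi/m$, and $1+L_n\gtrsim d^{1/3}$.

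**(b)** Let $\varrho$ be the total mass of $\mu\wedge\nu$. On $[w_*,1]$, the measure $\nu$ is equivalent to Lebesgue measure, so $\varrho>0$ exactly when $\mu$ is not singular. Since $\mu\wedge\nu$ has no atoms, it can be cut into intervals of equal mass. This gives $H_n\ge\lfloor\sqrt{n\varrho}\rfloor$.

Given $\eta>0$, approximate a Hahn set for $\mu-\nu$ by a finite union of intervals $F$, with $r$ endpoints, such that $\mu(F)+\nu(F^c)\le\varrho+\eta$. An interval that contains none of these endpoints lies in $F$ or in $F^c$. Therefore

$$
(H_n-r)H_n/n\le\varrho+\eta,\qquad K_m\le2(\varrho+\eta)+4r/m .
$$

The first inequality gives $H_n^2/n\to\varrho$. If $\varrho>0$, Theorem 1 gives the rate $n^{-1/2}$ over both classes. If $\varrho=0$, the second inequality gives $K_m\to0$. Since $L_n\to\infty$ by (c) and $L_n^2\le nK_{L_n}$, we get $L_n=o(\sqrt n)$. Theorem 2 then excludes the rate $n^{-1/2}$ over both classes. ∎

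### A.7 Verification of Table 1

For $0<r\le1$, let $\mathcal N(r)$ be the least number of intervals of length $r$ that cover the support of $U$. In the four rows, $\mathcal N(r)$ is of order

$$
1,\qquad 1+\ell/r,\qquad \min(k,1/r),\qquad r^{-\alpha}.
$$

In each row, an interval of length $r$ centred at a support point has probability $\asymp1/\mathcal N(r)\gtrsim r$.

The intervals that define $H_n\ge1$ meet the support of $\mu$ and have length at least $H_n/d$. Also, at most a constant multiple of $\mathcal N(1/m)$ of the $J_{jm}$ meet that support. Thus

$$
H_n\lesssim\mathcal N(H_n/d),\qquad K_m\lesssim\pi\,\mathcal N(1/m)/m .
$$

Conversely, let $r\le\Delta$. Take a maximal $r$-separated set among the support points of $W_1$ at or above its median. It has $\gtrsim\mathcal N(r)$ points, because its $r$-neighbourhood has probability at least $1/2$. The open intervals of length $r$ centred at these points are disjoint, and each has $\mu$-mass $\gtrsim r$ and $\nu$-mass at least $\pi r/4$. When $r=1/m$, each lies in some $J_{jm}$, and $\kappa$ is superadditive over disjoint sets. Hence

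$$
1+H_n\gtrsim\min\{\mathcal N(r),\,dr\},\qquad K_m\gtrsim\pi\,\mathcal N(1/m)/m\quad(m\ge1/\Delta).
$$

For the four functions $\mathcal N$ above, these bounds show that $1+H_n$ is of the order of the solution of $h=\mathcal N(h/d)$. Likewise, $1+L_n$ is of the order of the solution of $m^3=d\,\mathcal N(1/m)$. Solving the two equations and applying Theorems 1 and 2 gives the table. ∎
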